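# Square Root Lasso for Function Recovery – Lower Bounds, Sharp Rates and Limits of Instance Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case $L_q$-error of square root Lasso from random samples on the spaces $\mathbf W^r_p$ of periodic functions with bounded mixed derivative. The result covers all $1<p<\infty$, $1\le q\le\infty$ and $r>1/p$. It is sharp up to a power of the logarithm whose exponent does not depend on the dimension, and it answers two questions of Moeller, Pozharska and Ullrich. The main rate is optimal exactly when $2$ lies between $p$ and $q$. For $p<2<q<\infty$ and large dimension, square root Lasso beats sparse grids if $1/p+1/q>1$, and it loses to both sparse grids and least squares if $1/p+1/q<1$. Unless both $p$ and $q$ are below $2$, the lower bounds hold for every decoder that recovers sparse trigonometric polynomials robustly.

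**Keywords:** Sampling recovery, Square root Lasso, Lower bounds, Instance optimality, Random sampling, Mixed smoothness

## 1 Introduction

Moeller, Pozharska and Ullrich [13] proposed square root Lasso (`rLasso`), see [1,15], as a universal decoder $R_\lambda$ for functions on $\mathbb T^d$. From $m\asymp d\,n\log^2 n\log M$ random samples it achieves, with high probability and for all continuous $f$,

$$\|f-R_\lambda f\|_q\le Cn^{1/2-1/q}\big(\sigma_n(f)_{\infty}+E_M(f)_\infty\big),\qquad 2\le q\le\infty. \tag{1}$$

Here $\sigma_n$ is the error of best $n$-term trigonometric approximation, and $E_M$ is the error of best approximation with frequencies in $[-M,M]^d$. They compared the resulting bounds for $\mathbf W^r_p$ with those for sparse grids (`Smolyak`) and least squares (`Lsqr`).

An upper bound cannot show that a method loses, so much of this comparison stayed undecided. Remark 8(i) of [13] asks whether (`rLasso`) is suboptimal for $p,q<2$. Remark 4(ii) asks whether (`Lsqr`) can outperform it for $p<2<q$. It was also unknown whether the condition $1/p+1/q>1$, under which (`rLasso`) beats (`Smolyak`), belongs to the method or only to its analysis.

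We settle these questions. Theorem 4 shows that the worst-case error satisfies, with high probability,

$$m^{-\alpha}(\log m)^{(d-1)\beta-c}\ \lesssim\ \sup_{\|f\|_{\mathbf W^r_p}\le1}\|f-R_\lambda f\|_q\ \lesssim\ m^{-\alpha}(\log m)^{(d-1)\beta+c}. \tag{2}$$

The exponent $c$ depends only on $r$, and

$$\alpha=r-\Big(\frac1p-\frac12\Big)_+-\Big(\frac12-\frac1q\Big)_+,\qquad \beta=\begin{cases}r+1-2/p,&p\le2,\\ \max\{r,1-r\},&p\ge2.\end{cases} \tag{3}$$

The upper bound is that of [13], and the lower bound is new. Table 1 summarizes the result.

| Region | Main rate $\alpha$ | Is this rate optimal? | Lower bound holds for |
|---|---|---|---|
| $p\le2\le q$ | $r-1/p+1/q$ | yes | every robust decoder |
| $q\le2\le p$ | $r$ | yes | every robust decoder |
| $p,q>2$ | $r-1/2+1/q$ | no | every robust decoder |
| $p,q<2$ | $r-1/p+1/2$ | no | (`rLasso`) |

**Table 1.** The four regions. Robust decoders are introduced in Definition 2.

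For $p<2<q<\infty$ the error of (`rLasso`) divided by that of (`Smolyak`) is $(\log m)^{(d-1)(1-1/p-1/q)+O(1)}$. So the line $1/p+1/q=1$ is a true threshold, and no other robust decoder on random points can move it.

For $p,q>2$ even a change of the sampling design does not help. Exact recovery of sparse polynomials already forces the loss in the main rate (Theorem 5). For $q\ge2$ we also prove a lower bound for every space whose norm is monotone in the moduli of the Fourier coefficients (Theorem 3). It gives the sharp rate for mixed Wiener spaces.

The main tool is Theorem 1. On random points, a function from the unit ball of $\mathbf W^r_p$ can imitate any prescribed univariate function of $L_p$-norm about $m^{-r}(\log m)^{(d-1)\beta}$, while being much smaller in $L_2$. This explains the exponent $\beta$, also for small smoothness. It remains to find univariate data whose $L_p$-norm is small compared with the $L_q$-norm of the decoder's output.

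Upper bounds for non-linear recovery through sparse approximation go back to Jahn, Ullrich and Voigtlaender [9]; see also the survey of Dai and Temlyakov [5]. The lower bounds known to us are of two other kinds. Some concern all algorithms at once, as in Gasnikov and Temlyakov [7], and therefore cannot separate two methods. Others bound the number of samples needed for instance optimality, as in Moeller, Neumayer, Pozharska, Sommerfeld and Ullrich [12]. The closest earlier result is due to Temlyakov [18]. He found the same pattern of main rates for hard thresholding of exact Fourier coefficients on isotropic classes, where no sampling is involved.

Several ingredients of our proofs are familiar. Fitting data by narrow spikes is a standard device in the study of interpolating estimators, see [14]. Lemma 3 uses Maurey's empirical method [16]. Lemma 4 is a quantitative instance of the principle that non-analytic functions do not operate on Fourier transforms [8]. Its test function is a complex form of the symmetric function with flat Walsh spectrum used by Bruck [3].

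*Notation.* We write $e_{\mathbf k}(\mathbf x)=\exp(2\pi\mathrm i\,\mathbf k\cdot\mathbf x)$ and $\|f\|_{\mathcal A}=\sum_{\mathbf k}|\hat f(\mathbf k)|$. The symbols $\|\cdot\|_q$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure, and $1/q+1/q'=1$. The function $f^{(r)}$ has Fourier coefficients $\hat f(\mathbf k)\prod_i\max\{1,|k_i|\}^r$, and $\|f\|_{\mathbf W^r_p}=\|f^{(r)}\|_p$. The space $\mathcal T_D$ consists of the trigonometric polynomials with frequencies in $[-D,D]^d$. Its subset $\Sigma_n$ consists of those with at most $n$ terms. For $\mathbf X=(\mathbf x^1,\dots,\mathbf x^m)$ we put $\langle f,g\rangle_{\mathbf X}=\frac1m\sum_if(\mathbf x^i)\overline{g(\mathbf x^i)}$, with seminorm $\|\cdot\|_{\mathbf X}$. Constants in $\lesssim$ and $\asymp$ may depend on all fixed parameters, including $d$, but not on $n$.

## 2 Robust Decoders and Worst-Case Errors

Fix $d\ge2$, $\gamma\ge1$ and $1<\nu_0\le\nu_1$. Throughout, $n$ is sufficiently large and

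$$\ell:=\log n,\qquad L:=\ell^{d-1},\qquad n\le m\le n\ell^\gamma,\qquad n^{\nu_0}\le D\le n^{\nu_1}. \tag{4}$$

We write $x\lessapprox y$ if $x\lesssim\ell^cy$ with $c$ depending only on $r$ and $\gamma$. In particular, $c$ does not depend on $d$. "With high probability" means with probability tending to $1$ as $n\to\infty$.

Except in Theorem 5, the points $\mathbf x^i$ are independent with distribution $\mu$. This is either Lebesgue measure or the uniform measure on the grid $(2D+1)^{-1}\mathbb Z^d/\mathbb Z^d$. (We use $2D+1$ equispaced nodes per direction so that the characters in $\mathcal T_D$ are orthonormal.) In both cases

$$\|t\|_{L_2(\mu)}=\|t\|_2,\qquad \|t\|_{L_1(\mu)}\lesssim\|t\|_1,\qquad t\in\mathcal T_D. \tag{5}$$

The second relation is the classical inequality of Marcinkiewicz.

A *decoder* is any map $R:\mathbb C^m\to L_\infty(\mathbb T^d)$. We abbreviate $Rf=R(f(\mathbf X))$ and put

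$$\operatorname{err}(R,\mathbf F)_q:=\sup_{\|f\|_{\mathbf F}\le1}\|f-Rf\|_q .$$

**Definition 1.** The (`rLasso`) decoder returns a minimizer $R_\lambda f$ of

$$\|h\|_{\mathcal A}+\lambda\|f-h\|_{\mathbf X},\qquad h\in\mathcal T_D. \tag{6}$$

Our results hold for every choice of the minimizer.

**Proposition 1 ([13, Theorems 1–3], [12, Theorem 2.5 and Proposition 2.8]).** *There are absolute constants $C_1,\kappa>0$ such that for*

$$m=\lceil C_1d\,n\log^2(n+1)\log(D+1)\rceil,\qquad\lambda=\kappa\sqrt n, \tag{7}$$

*the following holds with high probability. For all $w\in\mathcal T_D$, $g\in\Sigma_n$ and $f\in C(\mathbb T^d)$,*

$$\|w\|_2\lesssim\|w\|_{\mathbf X}+n^{-1/2}\|w\|_{\mathcal A},\qquad\|g-R_\lambda f\|_2\lesssim\|f-g\|_{\mathbf X}. \tag{8}$$

*If $D=(2d+1)M$, then (1) holds as well.*

The first inequality in (8) is the robust null space property for the $n$ largest coefficients of $w$, together with the bound $n^{-1/2}\|w\|_{\mathcal A}$ for the $\ell_2$-norm of the others. Under (7) we have $m\asymp n\ell^3$, and we take $\gamma=4$.

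**Definition 2.** A decoder $R$ is *robust* if

$$\|g-Rf\|_2\le\ell^\gamma\|f-g\|_{\mathbf X}\qquad\text{for all }g\in\Sigma_n,\ f\in C(\mathbb T^d).$$

By (8), (`rLasso`) is robust. So is orthogonal matching pursuit under the restricted isometry property, see [12, Proposition 2.7].

**Lemma 1.** *Let $R$ be robust, $g\in\Sigma_n$, $0\neq\varphi\in L_\infty$ and $\|f\|_{\mathbf F}\le B$ with $B>0$. Then*

$$\operatorname{err}(R,\mathbf F)_q\ge\frac{|\langle g,\varphi\rangle|-\ell^\gamma\big(\|f-g\|_{\mathbf X}+\|f\|_2\big)\|\varphi\|_2}{B\,\|\varphi\|_{q'}}.$$

*Proof.* Replacing $(f,g)$ by $(f/B,g/B)$, we may assume $B=1$. Write $Rf-f=g+(Rf-g)-f$ and take the inner product with $\varphi$. Apply Hölder's inequality on the left. On the right, apply the Cauchy–Schwarz inequality to the last two terms and use robustness. ∎

We also need the inequalities of von Bahr–Esseen [2] and Rosenthal [17]. For independent centered complex random variables $Y_i$,

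$$\mathbb E\Big|\sum_iY_i\Big|^p\lesssim\begin{cases}\sum_i\mathbb E|Y_i|^p,&1<p\le2,\\[2pt] \sum_i\mathbb E|Y_i|^p+\big(\sum_i\mathbb E|Y_i|^2\big)^{p/2},&2<p<\infty.\end{cases} \tag{9}$$

## 3 Imitation of Samples and Instability of Sparse Recovery

We start with a narrow spike of small Sobolev norm. Let $\omega\in C^\infty(\mathbb R)$ be supported in $[1,2]$, with $0\le\omega\le1$ and $\omega=1$ on $[5/4,7/4]$. For $j\ge d$ put

$$K_j:=\sum_{\mathbf s\in\mathbb N^d,\ |\mathbf s|_1=j}\ \sum_{\mathbf k\in\mathbb Z^d}\ \prod_{i=1}^d\omega(2^{-s_i}k_i)\,e_{\mathbf k},\qquad\Psi_j:=K_j/K_j(0).$$

Different $\mathbf s$ contribute disjoint sets of frequencies. Hence $0\le\hat K_j\le1$ and $K_j(0)\asymp2^jj^{d-1}$. All frequencies satisfy $0<k_i<2^{j+1}$. Estimates of the following type are standard in hyperbolic cross approximation [6], and we include a short proof.

**Lemma 2.** *We have $\Psi_j(0)=1$ and $\|\Psi_j\|_2^2\lesssim2^{-j}j^{-(d-1)}$. For $r\ge0$ and $1\le u<\infty$,*

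$$\|\Psi_j^{(r)}\|_u\lesssim2^{jr}j^{-(d-1)}\big(2^{-j}j^{d-1}\big)^{1/u}.$$

*Proof.* The $L_2$-bound follows from $\|K_j\|_2^2\le K_j(0)$. Poisson summation for $t^r\omega(t)$ gives, on $[-1/2,1/2]^d$,

$$|K_j^{(r)}|\lesssim2^{j(r+1)}W,\qquad W:=\sum_{|\mathbf s|_1=j}w_{\mathbf s},\qquad w_{\mathbf s}(\mathbf x):=\prod_i(1+2^{s_i}|x_i|)^{-2}.$$

It suffices to show $\int W^u\lesssim2^{-j}j^{d-1}$. Since $W^u\le W+W^{\lceil u\rceil}$, we may assume that $u$ is an integer.

Let $\mathbf t$ be the coordinatewise maximum of $\mathbf s^1,\dots,\mathbf s^u$. Then $\int w_{\mathbf s^1}\cdots w_{\mathbf s^u}\le\int w_{\mathbf t}\lesssim2^{-|\mathbf t|_1}$. If $|\mathbf t|_1=j+v$, then each $\mathbf s^l$ differs from $\mathbf s^1$ by at most $v$ in every coordinate. Therefore

$$\int W^u\lesssim j^{d-1}\sum_{v\ge0}(2v+1)^{du}2^{-j-v}\lesssim2^{-j}j^{d-1}.\qquad∎$$

A *profile* is a bounded Borel function on $\mathbb T^d$ that depends only on $x_1$. It may depend on $n$, but not on $\mathbf X$.

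**Theorem 1 (Imitation of samples).** *Let $1<p<\infty$, $r>1/p$ and $A\ge1$, and let $\beta$ be as in (3). For every profile $a$ there exists, with high probability, a trigonometric polynomial $f$ such that*

$$\|f-a\|_{\mathbf X}+\|f\|_2\le\ell^{-A}\|a\|_{L_2(\mu)}, \tag{10}$$

$$\|f\|_{\mathbf W^r_p}\lesssim\ell^{(2A+1)r+1}\,m^rL^{-\beta}\,\|a\|_{L_p(\mu)}. \tag{11}$$

*Proof.* Choose $j$ with

$$2^j\asymp m\ell^{2A+1}L^{-1}\quad\text{if }r\ge1/2,\qquad\quad 2^j\asymp m\ell^{2A+1}L\quad\text{if }r<1/2.$$

Then $j\asymp\ell$, and $\Psi:=\Psi_j$ belongs to $\mathcal T_D$. By Lemma 2, $m\|\Psi\|_2^2\lesssim\ell^{-2A-1}$. Put

$$f:=\sum_{i=1}^ma(\mathbf x^i)\,\Psi(\cdot-\mathbf x^i). \tag{12}$$

For fixed $\mathbf y$ the variables $a(\mathbf x^i)\Psi(\mathbf y-\mathbf x^i)$ are independent. They are centered, because $a$ does not depend on $x_2$ while every frequency of $\Psi$ has $0<k_2\le D$. The same holds with $\Psi^{(r)}$ in place of $\Psi$.

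Since $\Psi(0)=1$, we have

$$f(\mathbf x^l)-a(\mathbf x^l)=\sum_{i\ne l}a(\mathbf x^i)\Psi(\mathbf x^l-\mathbf x^i).$$

We condition on $\mathbf x^l$, add variances and use (5). Treating $f(\mathbf y)$ in the same way, we obtain

$$\mathbb E\|f-a\|_{\mathbf X}^2=(m-1)\|\Psi\|_2^2\|a\|_{L_2(\mu)}^2,\qquad\mathbb E\|f\|_2^2=m\|\Psi\|_2^2\|a\|^2_{L_2(\mu)}. \tag{13}$$

By Markov's inequality, (10) holds with probability $1-O(1/\ell)$.

Next we apply (9) to $f^{(r)}(\mathbf y)$ and integrate over $\mathbf y$. The sum of the $p$-th moments contributes $m\|a\|^p_{L_p(\mu)}\|\Psi^{(r)}\|_p^p$. For the second term, which occurs when $p>2$, note that the measure $|\Psi^{(r)}(\mathbf y-\mathbf x)|^2\,d\mu(\mathbf x)$ has mass $\|\Psi^{(r)}\|_2^2$. Jensen's inequality for this measure gives

$$\int\Big(m\int|a(\mathbf x)|^2|\Psi^{(r)}(\mathbf y-\mathbf x)|^2d\mu(\mathbf x)\Big)^{p/2}d\mathbf y\le m^{p/2}\|\Psi^{(r)}\|_2^p\,\|a\|_{L_p(\mu)}^p .$$

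Put $\theta:=mL2^{-j}$. Lemma 2 gives $m^{1/u}\|\Psi^{(r)}\|_u\lesssim2^{jr}L^{-1}\theta^{1/u}$. Hence

$$\big(\mathbb E\|f\|^p_{\mathbf W^r_p}\big)^{1/p}\lesssim2^{jr}L^{-1}\max\{1,\theta\}^{1/\min\{p,2\}}\,\|a\|_{L_p(\mu)}.$$

If $r\ge1/2$, which includes all cases with $p\le2$, then $\theta\lesssim L^2$. The resulting power of $L$ is $-r-1+2/\min\{p,2\}=-\beta$. If $r<1/2$, then $\theta\lesssim1$ and the power is $r-1=-\beta$. Markov's inequality now gives (11). ∎

The next lemma provides a sparse polynomial with a high peak that fits between the sampling points. Fix a real even $\chi\in C^\infty(\mathbb R)$, supported in $[-1,1]$, with $\chi(0)=1$ and $\hat\chi\ge0$. For $U\ge2$ let $\chi_U$ be the profile that equals $\chi(Ux_1)$ for $|x_1|\le1/2$. Then $\|\chi_U\|_u\asymp U^{-1/u}$ for $1\le u\le\infty$.

**Lemma 3.** *Let $2\le p<\infty$, $r>0$ and $2\le U\le n\ell^{\gamma+1}$. There is a profile $g\in\Sigma_n$ such that $a:=g-\sqrt n\,\chi_U$ satisfies*

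$$\|a\|_p+\|a\|_{L_p(\mu)}+U^{-r}\|a\|_{\mathbf W^r_p}\lesssim1 .$$

*Proof.* The Fourier coefficients $U^{-1}\hat\chi(k/U)$ of $\chi_U$ form a probability distribution on $\mathbb Z$. For each $u>0$, its absolute moment of order $u$ is $O(U^u)$. Draw $k_1,\dots,k_n$ independently from this distribution and put $g=n^{-1/2}\sum_l\exp(2\pi\mathrm ik_lx_1)$.

Then $\mathbb Eg=\sqrt n\chi_U$. By (9), $\mathbb E|a(\mathbf x)|^p\lesssim1$ and $\mathbb E|a^{(r)}(\mathbf x)|^p\lesssim U^{rp}$ for every $\mathbf x$. So the asserted bounds hold with probability at least $1/2$. The probability that some $|k_l|$ exceeds $D$ is $O(n(U/D)^u)$. By (4), this tends to zero if $u$ is large. ∎

For $q<2$ we use a feature of the penalty in (6): it moves each large coefficient towards zero by a common amount. The error then resembles the polynomial formed by the signs of the coefficients. That polynomial can be spread out even when the original one is concentrated.

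**Lemma 4.** *For all large $N$ there are integers $b_k$ with $1\le|b_k|\lesssim\log N$ and complex numbers $\zeta_k$ with $|\zeta_k|=1$, $0\le k<N$, such that*

$$\Big\|\sum_kb_ke^{2\pi\mathrm ikx}\Big\|_1\lesssim\log^3N,\qquad\Big\|\sum_k\zeta_ke^{2\pi\mathrm ikx}\Big\|_4\lesssim\sqrt N,\qquad\Big|\sum_k\operatorname{sgn}(b_k)\overline{\zeta_k}\Big|\gtrsim\frac N{\log^2N}.$$

*Proof.* Let $J$ be the least odd integer with $2^J\ge N$, and let $\operatorname{sq}(t)=\operatorname{sgn}\sin(2\pi t)$. For $(y,z)$ uniformly distributed on $\mathbb T^2$ put $\varepsilon_k=\operatorname{sq}(ky+z)$. These signs are pairwise independent. Every product of an odd number of them has mean zero, as the shift $z\mapsto z+1/2$ shows.

Take $J$ independent copies $\varepsilon^1,\dots,\varepsilon^J$ of this sequence and define

$$b_k:=\sum_{l=1}^J\varepsilon^l_k,\qquad\zeta_k:=e^{\pi\mathrm ib_k/4}=\prod_{l=1}^J\frac{1+\mathrm i\varepsilon_k^l}{\sqrt2}.$$

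The $b_k$ are almost surely odd, and they are pairwise independent.

*First bound.* Write $\operatorname{sq}=P+Q$, where $P$ is the Fourier partial sum of order $N$. Then $\|P\|_{\mathcal A}\lesssim\log N$ and $\|Q\|_2^2\lesssim1/N$. The polynomial $\sum_kP(ky+z)e^{2\pi\mathrm ikx}$ is a combination of translated Dirichlet kernels, so its $L_1$-norm is $O(\log^2N)$. The corresponding polynomial for $Q$ has expected squared $L_2$-norm $N\|Q\|_2^2\lesssim1$. Summing over the $J$ copies proves the first bound in expectation.

*Second bound.* The fourth power of the norm is the sum of $\zeta_{k_1}\zeta_{k_2}\overline{\zeta_{k_3}\zeta_{k_4}}$ over $k_1+k_2=k_3+k_4$. At most $6N^2$ of these quadruples have a repeated entry. For each of the others, the expectation equals

$$\Big(\frac{1+\mathbb E\,\varepsilon_{k_1}\varepsilon_{k_2}\varepsilon_{k_3}\varepsilon_{k_4}}4\Big)^J\le2^{-J}\le\frac1N.$$

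So the expected fourth power is at most $7N^2$.

*Third bound.* Taking imaginary parts, we see that the modulus is at least $Z:=\sum_k\sin(\pi|b_k|/4)$. The probabilities $\pi_v=\mathbb P(b_k=v)$ are non-increasing along odd $v>0$. Also $\pi_1\ge1/(J+1)$ and $\pi_3=\pi_1(J-1)/(J+3)$. Hence

$$\frac{\mathbb EZ}N=\sqrt2\sum_{i\ge0}(\pi_{8i+1}+\pi_{8i+3}-\pi_{8i+5}-\pi_{8i+7})\ge\sqrt2(\pi_1-\pi_3)\gtrsim J^{-2}.$$

Since $\operatorname{Var}Z\le N$, the third bound holds with probability tending to $1$. By Markov's inequality, the first two hold together with probability at least $1/2$. ∎

**Theorem 2 (Square root Lasso spreads concentrated data).** *Let $1<p<2$ and assume (7). There is a profile $a$ with*

$$\|a\|_{L_2(\mu)}\lesssim\ell,\qquad\|a\|_{L_p(\mu)}\lesssim\ell^6n^{1/2-1/p}$$

*such that the following holds with high probability. Whenever $\|f-a\|_{\mathbf X}\le\ell^{-8}$, every minimizer $h$ of (6) satisfies $\|h\|_1\gtrsim\ell^{-7}$.*

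*Proof.* **Step 1: the profile.** Put $N=\lfloor n\ell^{-6}\rfloor$ and $\eta=\sqrt{N/n}\asymp\ell^{-3}$. Let $I=\{\mathbf x:0\le x_1\le1/(n\ell)\}$, so that $\mu(I)\asymp1/(n\ell)$. With the numbers from Lemma 4, define

$$a_1=N^{-1/2}\sum_{0\le k<N}b_ke^{2\pi\mathrm ikx_1},\qquad a_2=\mu(I)^{-1/2}\mathbf 1_I,\qquad\varphi=\sum_{0\le k<N}\zeta_ke^{2\pi\mathrm ikx_1},$$

and $a=a_1+a_2$. The term $a_2$ acts as noise that the decoder does not fit.

We have $\|a_1\|_1\lesssim\ell^3N^{-1/2}$, $\|a_1\|_2\lesssim\ell$ and $\|a_1\|_\infty\lesssim\ell\sqrt N$. By (5) and Hölder's inequality, $\|a_1\|_{L_p(\mu)}\lesssim\ell^3N^{1/2-1/p}$. Moreover, $\|a_2\|_{L_u(\mu)}=\mu(I)^{1/u-1/2}$. The stated bounds on $a$ follow.

**Step 2: the good event.** With high probability, (8) holds together with

$$\tfrac12\le\|a_2\|_{\mathbf X}\le\tfrac32,\qquad\|\varphi\|_{\mathbf X}\le\ell\sqrt N,\qquad|\langle a_2,\varphi\rangle_{\mathbf X}|\le n^{-1/5}\sqrt N, \tag{14}$$

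$$\max_{\mathbf k\in[-D,D]^d}|\langle e_{\mathbf k},\varphi\rangle_{\mathbf X}-\langle e_{\mathbf k},\varphi\rangle|\lesssim\eta. \tag{15}$$

The first bound in (14) follows from Chebyshev's inequality, since the number of points in $I$ is binomial with mean of order $\ell^2$. The other two follow from Markov's inequality. For the last one, we apply (5) to $\varphi^2$ and get

$$\int|a_2\varphi|\,d\mu\le\|a_2\|_{L_{4/3}(\mu)}\|\varphi\|_{4}\lesssim n^{-1/4}\sqrt N.$$

For (15), note that $e_{\mathbf k}\overline\varphi$ has variance at most $N$ and modulus at most $N$. Bernstein's inequality and a union bound over the $n^{O(1)}$ frequencies bound the maximum by $O(\sqrt{N\ell/m}+N\ell/m)=O(\eta)$.

**Step 3: the minimizer is close to $a_1$.** Let $w=h-a_1$ and $t=\|w\|_{\mathbf X}$. We compare $h$ with $a_1$ in (6) and use $\|f-a\|_{\mathbf X}\le\ell^{-8}$. This gives

$$\|a_1+w\|_{\mathcal A}-\|a_1\|_{\mathcal A}+\lambda\big(\|a_2-w\|_{\mathbf X}-\|a_2\|_{\mathbf X}\big)\le2\lambda\ell^{-8}.$$

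Since $a_1$ has $N$ terms, the first difference is at least $\|w\|_{\mathcal A}-2\sqrt N\|w\|_2$. Further,

$$|\langle a_2,w\rangle_{\mathbf X}|\le\mu(I)^{1/2}\|a_2\|_{\mathbf X}^2\|w\|_{\mathcal A}\le\frac{\|w\|_{\mathcal A}}{8\lambda}$$

for large $n$. Therefore

$$\|a_2-w\|_{\mathbf X}-\|a_2\|_{\mathbf X}=\frac{t^2-2\operatorname{Re}\langle a_2,w\rangle_{\mathbf X}}{\|a_2-w\|_{\mathbf X}+\|a_2\|_{\mathbf X}}\ge\frac{t^2}{3+t}-\frac{\|w\|_{\mathcal A}}{2\lambda}.$$

Altogether,

$$\frac{\|w\|_{\mathcal A}}{2\lambda}+\frac{t^2}{3+t}\le\frac{2\eta}\kappa\|w\|_2+2\ell^{-8}.$$

Insert the first inequality of (8). Since $\eta\to0$, the resulting multiple of $\|w\|_{\mathcal A}$ can be absorbed on the left, and we get

$$\frac{\|w\|_{\mathcal A}}{4\lambda}+\frac{t^2}{3+t}\lesssim\eta t+\eta^2.$$

This excludes $t\ge1$ and then yields $t\lesssim\eta$. Using (8) and (14) once more,

$$\|w\|_{\mathcal A}\lesssim\eta\sqrt N,\qquad\|w\|_2\lesssim\eta,\qquad\rho:=\|f-h\|_{\mathbf X}\asymp1. \tag{16}$$

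**Step 4: the optimality condition.** Since $\rho>0$, the second term in (6) is differentiable at $h$. Hence

$$\langle f-h,e_{\mathbf k}\rangle_{\mathbf X}=\frac\rho\lambda z_{\mathbf k},\qquad \mathbf k\in[-D,D]^d\cap\mathbb Z^d,$$

where $|z_{\mathbf k}|\le1$, and $z_{\mathbf k}=\hat h(\mathbf k)/|\hat h(\mathbf k)|$ whenever $\hat h(\mathbf k)\neq0$. For $\mathbf k=(k,0,\dots,0)$ with $0\le k<N$ it follows that

$$|z_{\mathbf k}-\operatorname{sgn}b_k|\le\frac{2|\hat w(\mathbf k)|}{|\hat a_1(\mathbf k)|}\le2\sqrt N\,|\hat w(\mathbf k)|.$$

This also holds if $\hat h(\mathbf k)=0$, because the middle term then equals $2$. These differences sum to at most $2N\|w\|_2\lesssim N\ell^{-3}$. By Lemma 4,

$$|\langle f-h,\varphi\rangle_{\mathbf X}|=\frac\rho\lambda\Big|\sum_{0\le k<N}z_{\mathbf k}\overline{\zeta_k}\Big|\gtrsim\frac{N}{\ell^2\sqrt n}\asymp\ell^{-5}\sqrt N .$$

Now $f-h=(f-a)+a_2-w$. By (14), the first two terms contribute $O(\ell^{-7}\sqrt N)$ to this inner product. By (15) and (16), replacing $\langle w,\varphi\rangle_{\mathbf X}$ by $\langle w,\varphi\rangle$ changes it by $O(\ell^{-6}\sqrt N)$. Thus

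$$\ell^{-5}\sqrt N\lesssim|\langle w,\varphi\rangle|\le\|w\|_1^{1/2}\|w\|_2^{1/2}\|\varphi\|_4\lesssim\|w\|_1^{1/2}\ell^{-3/2}\sqrt N.$$

Hence $\|w\|_1\gtrsim\ell^{-7}$. Since $\|a_1\|_1\lesssim\ell^3N^{-1/2}$, the same lower bound holds for $h=a_1+w$. ∎

## 4 Sharp Rates

In this section $\Phi$ denotes the Fejér kernel in $x_1$ with frequencies $|k|<\lceil n/2\rceil$. It lies in $\Sigma_n$, satisfies $0\le\Phi\le n$, and has mean $1$ for both Lebesgue measure and $\mu$. Thus

$$\|\Phi\|_2^2\asymp n,\qquad\max\{\|\Phi\|_u,\|\Phi\|_{L_u(\mu)}\}\le n^{1-1/u},\quad1\le u\le\infty. \tag{17}$$

### 4.1 Solid Spaces and Mixed Wiener Spaces

We call a normed space $\mathbf F\hookrightarrow C(\mathbb T^d)$ *solid* if, for every $v\in\mathbf F$, each trigonometric polynomial $t$ with $|\hat t|\le|\hat v|$ belongs to $\mathbf F$ and satisfies $\|t\|_{\mathbf F}\le\|v\|_{\mathbf F}$. Let $v_1^*\ge v_2^*\ge\dots$ be the moduli of the Fourier coefficients of $v$ in $[-D,D]^d$, and put

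$$\sigma_s(\mathbf F)_{\mathcal A}:=\sup_{\|v\|_{\mathbf F}\le1}\sum_{i>s}v_i^* .$$

For $q\ge2$, the error of (`rLasso`) is at most $Cn^{-1/q}\sigma_n(\mathbf F)_{\mathcal A}$ plus a truncation term, see [12, Theorem 2.9] and its proof. The following converse holds for each solid space.

**Theorem 3.** *Let $\mathbf F$ be solid, $2\le q\le\infty$ and $s=\lceil m\ell^{2\gamma+3}\rceil$. With high probability, every robust decoder satisfies*

$$\operatorname{err}(R,\mathbf F)_q\gtrsim\ell^{-\gamma-1}n^{-1/q}\sigma_s(\mathbf F)_{\mathcal A}.$$

*Proof.* We may assume $\sigma:=\sigma_s(\mathbf F)_{\mathcal A}>0$. Choose $v$ in the unit ball with $\sum_{i>s}v_i^*\ge\sigma/2$. Put

$$\psi=\sum_{\mathbf k}\min\{|\hat v(\mathbf k)|,v_s^*\}\,e_{\mathbf k},$$

where $\mathbf k$ runs over the frequencies in $[-D,D]^d$ outside the spectrum of $\Phi$. At most $n\le s/2$ terms are omitted, so $\psi(0)\ge(sv_s^*+\sigma)/2$. Also $\|\psi\|_2^2\le v_s^*\psi(0)$. Hence $\Psi=\psi/\psi(0)$ satisfies $\|\Psi\|_2^2\le2/s$, and all its translates have $\mathbf F$-norm at most $2/\sigma$.

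Define $f$ by (12) with this $\Psi$ and $a=\Phi$. The summands are centered because the two spectra are disjoint, so (13) holds. The triangle inequality gives $\mathbb E\|f\|_{\mathbf F}\le2m/\sigma$. With high probability, therefore,

$$\|f-\Phi\|_{\mathbf X}+\|f\|_2\le\ell^{-\gamma-1}\|\Phi\|_2,\qquad\|f\|_{\mathbf F}\le\ell m/\sigma .$$

Now apply Lemma 1 with $g=\varphi=\Phi$, and use (17) and $m\le n\ell^\gamma$. ∎

The mixed Wiener space $\mathcal A^r_{\rm mix}$ has the norm $\sum_{\mathbf k}|\hat f(\mathbf k)|\prod_i(1+|k_i|)^r$, and it is solid.

**Corollary 1.** *Let $r>0$ and $2\le q\le\infty$. With high probability, every robust decoder satisfies*

$$\operatorname{err}(R,\mathcal A^r_{\rm mix})_q\gtrapprox m^{-r-1/q}(\log m)^{(d-1)r}.$$

*Proof.* Take the least $j$ with $K_j(0)\ge2s$. Then $2^j\asymp s/L$ and $K_j\in\mathcal T_D$. After the $s$ largest coefficients of $K_j$ are removed, the rest sum to at least $K_j(0)/2$. Since $\|K_j\|_{\mathcal A^r_{\rm mix}}\lesssim2^{jr}K_j(0)$, we get $\sigma_s(\mathcal A^r_{\rm mix})_{\mathcal A}\gtrsim(L/s)^r$. Apply Theorem 3. ∎

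*Remark 1.* For $r>1/2$ this matches the upper bound for (`rLasso`) in [13, Corollary 2]. Moeller [11] found a better logarithmic rate for the Gelfand numbers when $q>2$. Robust decoders on random points cannot share this gain in the $d$-dependent exponent.

### 4.2 Functions with Bounded Mixed Derivative

**Theorem 4 (Main result).** *Let $d\ge2$, $1<p<\infty$, $1\le q\le\infty$ and $r>1/p$. Let $\alpha$ and $\beta$ be as in (3).*

*(i) Suppose $\max\{p,q\}\ge2$. With high probability, every robust decoder satisfies*

$$\operatorname{err}(R,\mathbf W^r_p)_q\gtrapprox m^{-\alpha}(\log m)^{(d-1)\beta}.$$

*(ii) Under (7), this bound holds with high probability for* (`rLasso`) *and all $p,q$. If in addition $D=(2d+1)M$ with $M\ge n^{2r/(r-1/p)}$, then the two-sided estimate (2) holds with high probability.*

*Proof.* (i) We use Theorem 1 with $A=2\gamma+1$, followed by Lemma 1. In each case, (11) allows us to take $B\lessapprox m^rL^{-\beta}\|a\|_{L_p(\mu)}$. The function $f$ does not depend on the decoder.

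*Case $q\le2\le p$.* Take $a=g=\varphi=1$. By (10), the numerator in Lemma 1 is at least $1/2$. Hence $\operatorname{err}(R,\mathbf W^r_p)_q\gtrapprox m^{-r}L^\beta$.

*Case $p\le2\le q$.* Take $a=g=\varphi=\Phi$. The numerator is at least $\|\Phi\|_2^2/2$. By (17),

$$\operatorname{err}(R,\mathbf W^r_p)_q\gtrapprox m^{-r}L^\beta\frac n{n^{1-1/p}\,n^{1/q}}=m^{-r}L^\beta n^{1/p-1/q}.$$

*Case $p,q>2$.* Take $U=m\ell$, the functions $g$ and $a$ from Lemma 3, and $\varphi=\chi_U$. The support of $\chi_U$ has $\mu$-measure at most $3/U$. With probability at least $1-3/\ell$ it contains no sampling point, and then $a=g$ on $\mathbf X$.

Since $p>2$, Hölder's inequality gives $|\langle a,\chi_U\rangle|\lesssim U^{1/p-1}=o(\sqrt n/U)$. Hence

$$|\langle g,\chi_U\rangle|\ge\sqrt n\|\chi_U\|_2^2-|\langle a,\chi_U\rangle|\gtrsim\sqrt n/U.$$

By (10), the term subtracted in Lemma 1 is $O(\ell^{-\gamma-1}U^{-1/2})$. This is $o(\sqrt n/U)$, because $U\le n\ell^{\gamma+1}$. Therefore

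$$\operatorname{err}(R,\mathbf W^r_p)_q\gtrapprox m^{-r}L^\beta\frac{\sqrt n/U}{U^{-1/q'}}=m^{-r}L^\beta\sqrt n\,U^{-1/q}.$$

By (4), each of these three bounds is $\gtrapprox m^{-\alpha}L^\beta$.

(ii) Since (`rLasso`) is robust, only the case $p,q<2$ remains for the lower bound. Apply Theorem 1 with $A=10$ to the profile of Theorem 2. With high probability we obtain $f$ with

$$\|f-a\|_{\mathbf X}+\|f\|_2\le\ell^{-8},\qquad\|f\|_{\mathbf W^r_p}\le B,\qquad B\lessapprox m^rL^{-\beta}n^{1/2-1/p}.$$

Problem (6) is homogeneous, so $h=B\,R_\lambda(f/B)$ is a minimizer for $f$. By Theorem 2,

$$\|h-f\|_q\ge\|h\|_1-\|f\|_2\gtrsim\ell^{-7}.$$

Dividing by $B$ proves the lower bound.

For the upper bound, we use (1) with $\max\{q,2\}$ in place of $q$. The proofs of [13, Corollaries 3 and 4] give, on the unit ball of $\mathbf W^r_p$ and for the stated $M$,

$$\sigma_n(f)_\infty+E_M(f)_\infty\lesssim n^{-r+(1/p-1/2)_+}\,L^\beta\,\ell .$$

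Since $m\asymp n\ell^3$, this proves (2). ∎

For $p,q>2$ the loss in the main rate requires neither random points nor robustness.

**Theorem 5 (Arbitrary designs).** *Assume (4), and let $2\le p<\infty$, $1\le q\le\infty$ and $r>1/p$. Let $\mathbf X$ be any set of $m$ points, and let $R$ be any decoder with $Rg=g$ for all $g\in\Sigma_n$. Then*

$$\operatorname{err}(R,\mathbf W^r_p)_q\gtrsim\sqrt n\;m^{-r-1/q}.$$

*Proof.* The first coordinates of the points avoid some open arc of length $1/m$. Take $g$ and $a$ from Lemma 3 with $U=2m$, and translate both so that the peak is centered in this arc. Then $a=g$ on $\mathbf X$. Hence $R(\tau a)=\tau g$ for every $\tau>0$, and the error at $\tau a$ equals $\tau\sqrt n\|\chi_U\|_q$. By Lemma 3, $\tau a$ lies in the unit ball for some $\tau\asymp m^{-r}$. ∎

*Remark 2 (Comparison for $1<p<2<q<\infty$).* In this region (`Smolyak`) has the exact order

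$$m^{-(r-1/p+1/q)}(\log m)^{(d-1)(r-1/p+1/q)},$$

see [4] and [13, Remark 4]. The same upper bound holds for (`Lsqr`) by [10, Corollary 21]. We have

$$\beta-(r-1/p+1/q)=1-1/p-1/q.$$

So for $1/p+1/q<1$ and large $d$, both linear methods outperform (`rLasso`) and every other robust decoder on random points. This answers the comparison question in [13, Remark 4(ii)]. For $1/p+1/q>1$, the advantage of (`rLasso`) over (`Smolyak`) found in [13] has the correct $d$-dependent exponent.

*Remark 3 (The squares $p,q<2$ and $p,q>2$).* The optimal main rate is $r-(1/p-1/q)_+$, and (`Smolyak`) attains it [6, Chapter 5]. In both squares the main rate of (`rLasso`) is smaller by exactly

$$\min\big\{|1/p-1/2|,\ |1/q-1/2|\big\}.$$

This answers the question in [13, Remark 8(i)].

If $1/p<r<1/2-1/q$, then the worst-case error even tends to infinity, although $\mathbf W^r_p$ embeds compactly into $C(\mathbb T^d)$. By Theorem 5, this happens for every method that recovers $\Sigma_n$ exactly from $n(\log n)^{O(1)}$ fixed samples.

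*Remark 4 (What remains open).* Our lower bounds concern sparse decoders and do not determine the non-linear sampling numbers. The $d$-independent power of the logarithm in (2) is undetermined, and so is the comparison on the line $1/p+1/q=1$ itself. Theorem 4 does not cover other choices of $\lambda$, or decoders restricted to a small hyperbolic cross, unless they are robust in the sense of Definition 2. For $p,q<2$ we do not know whether some other robust decoder attains the optimal main rate.

## References

1. Adcock, B., Bao, A., Brugiapaglia, S.: Correcting for unknown errors in sparse high-dimensional function approximation. Numer. Math. **142**, 667–711 (2019)
2. von Bahr, B., Esseen, C.-G.: Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Statist. **36**, 299–303 (1965)
3. Bruck, J.: Harmonic analysis of polynomial threshold functions. SIAM J. Discrete Math. **3**, 168–177 (1990)
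4. Byrenheid, G., Ullrich, T.: Optimal sampling recovery of mixed order Sobolev embeddings via discrete Littlewood–Paley type characterizations. Anal. Math. **43** (2017)
5. Dai, F., Temlyakov, V.: A survey on sampling recovery. arXiv:2601.08787 (2026)
6. Dũng, D., Temlyakov, V., Ullrich, T.: Hyperbolic Cross Approximation. Birkhäuser, Cham (2018)
7. Gasnikov, A., Temlyakov, V.: Some lower bounds for optimal sampling recovery of functions with mixed smoothness. arXiv:2412.02797 (2024)
8. Helson, H., Kahane, J.-P., Katznelson, Y., Rudin, W.: The functions which operate on Fourier transforms. Acta Math. **102**, 135–157 (1959)
9. Jahn, T., Ullrich, T., Voigtlaender, F.: Sampling numbers of smoothness classes via $\ell^1$-minimization. J. Complexity **79**, 101786 (2023)
10. Krieg, D., Pozharska, K., Ullrich, M., Ullrich, T.: Sampling recovery in $L_2$ and other norms. arXiv:2305.07539
11. Moeller, M.: Gelfand and sampling numbers of weighted Wiener spaces. arXiv:2611.12558 (2026)
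12. Moeller, M., Neumayer, S., Pozharska, K., Sommerfeld, T., Ullrich, T.: High-dimensional sparse recovery from function samples – Decoders, guarantees and instance optimality. arXiv:2503.16209, version of October 2026
13. Moeller, M., Pozharska, K., Ullrich, T.: Sampling designs for function recovery – Theoretical guarantees, comparison and optimality
14. Muthukumar, V., Vodrahalli, K., Subramanian, V., Sahai, A.: Harmless interpolation of noisy data in regression. IEEE J. Sel. Areas Inf. Theory **1**, 67–83 (2020)
15. Petersen, H.B., Jung, P.: Robust instance-optimal recovery of sparse signals at unknown noise levels. Inf. Inference **11**, 845–887 (2022)
16. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, Exp. V, École Polytechnique (1981)
17. Rosenthal, H.P.: On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. Israel J. Math. **8**, 273–303 (1970)
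18. Temlyakov, V.N.: Greedy algorithm and $m$-term trigonometric approximation. Constr. Approx. **14**, 569–587 (1998)
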